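# Satisfiability Bounds for Bounded-Parameter MDPs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weininger, Meggendorfer and Křetínský reduce the best-case and worst-case probabilities of satisfying a Rabin condition in a finite bounded-parameter Markov decision process to a stochastic game. We give a short proof that assumes only textbook facts about Markov decision processes and probability measures. The best-case result holds whether the transition probabilities are fixed once or chosen anew at each step. The worst-case result holds if they are chosen anew, or the controller is stationary, or the condition is a parity condition. Without such an assumption the original claim is false, as a six-state example shows. For rational bounds our game has polynomial size. The best case can then be computed in polynomial time and the worst case, under the same assumptions, in singly exponential time.

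## I. Introduction

A *bounded-parameter Markov decision process* (BMDP) [2] is a Markov decision process (MDP) whose transition probabilities are only known to lie in given intervals. Under the *uncertain* interpretation, an environment fixes these probabilities before the run starts. Under the *adversarial* interpretation, it may revise them after every step.

An ω-regular specification is usually imposed by forming the product with a deterministic Rabin automaton. We therefore take a Rabin condition to be part of the model.

Answering a question of Dutreix and Coogan [3], Weininger, Meggendorfer and Křetínský [1] express the extreme acceptance probabilities of a BMDP as values of a stochastic game. Their argument is brief because it imports several results:

- the correspondence between interval chains and MDPs [4];
- positional optimality in stochastic Rabin games [5] and a strategy improvement algorithm for them [6];
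- interval versions of end-component decomposition [7] and of reachability analysis [8], needed because the game is exponentially large.

We prove the reduction, the existence of positional optimal controllers and the complexity bounds without these results. One part of the claim in [1] cannot be proved, because it is false. A controller with memory may learn from probabilities that are fixed once, and so beat the value of the game. Section III states the correction.

The proof has two ideas. First, an upper bound on the value of a game can be certified by a supermartingale, and the certificates of two subgames can simply be *added*. This gives positional optimality by a short induction. Second, the environment can distribute probability mass *coin by coin*, with coin values that are powers of two. For rational bounds this makes the game polynomially small, so ordinary MDP algorithms suffice.

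*Further related work.* The closest proof of positional optimality is that of Gimbert and Kelmendi [9], which covers more general payoffs. The induction that splits the actions of one state is taken from that line of work [9]–[11]. Their proof uses Martin's determinacy theorem [12] and a construction of ε-subgame-perfect strategies. Adding certificates removes both steps. The certificates themselves are the supermartingales of Ville and of game-theoretic probability [13], and related functions occur in [12].

Letting the environment choose corners of the interval polytope goes back to [14] and [4]. The recent treatments of parity objectives in [15] and [16] also use this exponential game and cite positional determinacy for it. For parity objectives and general polytopes, [15] already obtains a singly exponential algorithm, through dedicated linear programs and end-component procedures. Splitting integers into powers of two is a standard device in knapsack and coin problems [17], [18]. We are not aware of an earlier use of it for interval polytopes, nor of the addition argument.

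*Organization of the paper.* Section II fixes notation and Section III states the problem. Section IV contains the proof and the algorithms, and Section V the counterexample. Section VI concludes. The appendix recalls the one-player case.

## II. Preliminaries

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$. All models have finitely many states and actions.

### A. Markov Decision Processes

An *MDP* consists of a set $S$ of states, an initial state, pairwise disjoint non-empty sets $\mathrm{Av}(s)$ of actions, a distribution $\Delta(a,\cdot)\in\mathcal D(S)$ for each action $a$, and a set of *Rabin pairs* $(F,I)$ with $F,I\subseteq S$.

A *path* is a finite or infinite sequence $s_0a_0s_1a_1\cdots$ with $a_k\in\mathrm{Av}(s_k)$ and $\Delta(a_k,s_{k+1})>0$. Its *steps* are the triples $(s_k,a_k,s_{k+1})$. A finite path $h$ ends in a state $\mathrm{last}(h)$. An infinite path is *accepted* if, for some pair $(F,I)$, it visits $F$ finitely often and $I$ infinitely often.

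A *policy* assigns to each finite path $h$ a distribution on $\mathrm{Av}(\mathrm{last}(h))$. It is *stationary* if it depends only on $\mathrm{last}(h)$, and *positional* if it is also deterministic. We write $\Pr^\pi_M$ for the probability of acceptance in the MDP $M$ under the policy $\pi$.

The following is standard. The appendix derives it from the basic properties of end components.

**Fact 1.** *In an MDP, some positional policy maximizes the probability of acceptance and some stationary policy minimizes it. For rational transition probabilities, both values and such policies can be computed in polynomial time.*

### B. Bounded-parameter Markov Decision Processes

A *BMDP* $B$ has bounds $L(a,t),U(a,t)\in[0,1]$ in place of $\Delta$. For each action $a$ they define a polytope
$$P_a=\{p\in\mathcal D(S): L(a,t)\le p(t)\le U(a,t)\text{ for all }t\in S\},$$
which we require to be non-empty. Paths may use any transition with $U(a,t)>0$, and policies are defined as before.

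An *environment* $\eta$ assigns a distribution $\eta(h,a)\in P_a$ to each finite path $h$ and action $a$ available after it. Together with a policy $\pi$, it determines an acceptance probability $\Pr_B^{\pi,\eta}$. An environment that depends only on $a$ is the same thing as an MDP *consistent* with $B$, written $M\in B$.

### C. Stochastic Games

A *stochastic game* $G$ is an MDP in which each state belongs to player 1 or player 2. Each player has a policy for the paths that end in that player's states. We write $\Pr_G^{\sigma,\tau}(x)$ for the probability of acceptance from state $x$ when player 1 uses $\sigma$ and player 2 uses $\tau$. We omit $x$ when it is the initial state.

## III. Problem Statement

The controller wants the path to be accepted, and the environment either helps or opposes it. With the two interpretations of the intervals, this gives four values:
$$
\begin{aligned}
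\overline P_{\rm adv}&=\sup_\pi\sup_\eta \Pr\nolimits_B^{\pi,\eta}, &\qquad \overline P_{\rm unc}&=\sup_\pi\sup_{M\in B}\Pr\nolimits_M^\pi,\\
\underline P_{\rm adv}&=\sup_\pi\inf_\eta \Pr\nolimits_B^{\pi,\eta}, & \underline P_{\rm unc}&=\sup_\pi\inf_{M\in B}\Pr\nolimits_M^\pi .
\end{aligned}
$$

Theorem 1 and Corollary 1 of [1] assert that, for the game constructed there, both upper values equal the cooperative value of the game and both lower values equal its competitive value. The construction is the content of the assertion. The mere existence of a game with two prescribed values is trivial, since player 2 could just choose between two suitable lotteries.

We prove the assertion for $\overline P_{\rm adv}$, $\overline P_{\rm unc}$ and $\underline P_{\rm adv}$ without restriction. For $\underline P_{\rm unc}$ we prove it when $\pi$ ranges over stationary policies, and for all policies when the condition is a parity condition. Section V shows that it fails for $\underline P_{\rm unc}$ in general.

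## IV. Solution Approach

We replace each action by a small acyclic MDP in which the environment selects a distribution. We then show that player 1 needs no memory in the resulting game. Everything else follows from Fact 1.

### A. Basic feasible solutions and coins

A *gadget* for an action $a$ is a finite acyclic MDP with a designated entry, whose transitions lead to further gadget states or exit to $S$. We require that the exit distributions of its policies form exactly the set $P_a$.

By backward induction, the exit distributions of an acyclic MDP are the convex combinations of those of its deterministic policies. Hence a single state with one action for each corner (basic feasible solution) of $P_a$ is a gadget. This *corner gadget* is the one used in [1]. It exists for arbitrary real bounds, but may be exponentially large. The next lemma is needed only for the running times.

**Lemma 1.** *Let $n=|S|$, and let all bounds of $a$ be multiples of $1/D$ for a positive integer $D$. Then a gadget for $a$ with $O(n^2\log^2(D+1))$ states can be built in time polynomial in $n$ and $\log D$.*

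*Proof.* Put
$$c_t=D\,(U(a,t)-L(a,t)),\qquad R=D\Bigl(1-\sum_t L(a,t)\Bigr).$$
The environment has to distribute $R$ units of mass, giving at most $c_t$ of them to $t$.

*The coins.* Write $c_t=\sum_{j<q}d_j2^j$ with every digit $d_j\in\{1,2\}$. To do so, choose $d_0\equiv c_t \pmod 2$ and continue with $(c_t-d_0)/2$ until zero is reached. Give $t$ exactly $d_j$ coins of value $2^j$. In increasing order, each of these coins is worth at most one more than all previous ones together. Their subset sums are therefore exactly $0,1,\dots,c_t$.

For a set $K$ of coins of total value $R$, let
$$p_K(t)=L(a,t)+\tfrac1D\,(\text{value of the coins of }t\text{ in }K).$$
These are exactly the points of $P_a$ whose coordinates are multiples of $1/D$. They include every corner, since at a corner at most one coordinate lies strictly between its bounds and the coordinates sum to 1. So $P_a$ is the convex hull of the $p_K$.

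*The gadget.* List all coins in order of value, $w_1\ge\dots\ge w_m$, where $m\le 2n\log_2(D+1)$. Then $w_{k+1}$ divides $w_k$. Besides the entry, the states are the pairs $(k,r)$ such that
$$r>0,\qquad r\equiv R \pmod{w_k},\qquad r\text{ is a subset sum of }w_k,\dots,w_m .$$
The entry exits to each $t$ with probability $L(a,t)$. If $R>0$, it moves to $(1,R)$ with the remaining probability $R/D$. At $(k,r)$ there are up to two actions:

- *Skip* moves to $(k+1,r)$. It is available if that pair is a state.
- *Take* exits to the owner of coin $k$ with probability $w_k/r$, and otherwise moves to $(k+1,r-w_k)$. It is available if $r=w_k$ or that pair is a state.

By the subset-sum condition, at least one action is available. A deterministic policy amounts to choosing the set $K$ of coins to take, and exactly the sets of value $R$ can be chosen. By induction on $k$, each state $(k,r)$ on its route is reached with probability $r/D$. So each coin $k\in K$ causes an exit with probability $w_k/D$, and the exit distribution is $p_K$, as required.

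*The size.* Every state satisfies $0<r\le mw_k$ and $r\equiv R\pmod{w_k}$. This leaves $m$ candidates for each $k$. A candidate is a state exactly when one of the two actions is available, which can be decided for $k=m,\dots,1$ in turn. ∎

Fix a gadget for each action. The game $G(B)$ consists of the states $S$, owned by player 1, and disjoint copies of the gadgets, owned by player 2. Action $a$ now leads surely to the entry of its gadget. The initial state and the Rabin pairs are unchanged. With corner gadgets, this is the game of [1].

*Erasing* the gadget states and their actions turns an infinite path of $G(B)$ into an infinite path of $B$, and does not affect acceptance. A policy of $B$ can be used by player 1, who applies it to the erased history.

**Lemma 2.** *Let $G=G(B)$. For every policy $\pi$ of $B$,*
$$\{\Pr\nolimits_B^{\pi,\eta}:\eta\text{ an environment}\}=\{\Pr\nolimits_G^{\pi,\tau}:\tau\text{ a policy of player 2}\}.$$
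*If $\tau$ is stationary, its exit distributions form an MDP $M_\tau\in B$ with $\Pr^\pi_{M_\tau}=\Pr_G^{\pi,\tau}$ for all $\pi$.*

*Proof.* Given $\eta$, define $\tau$ as follows. On entering the gadget of $a$ after the erased history $h$, it follows a gadget policy with exit distribution $\eta(h,a)$.

Given $\tau$, let $\eta(h,a)$ be the distribution under $\pi,\tau$ of the next state in $S$, conditional on the erased history $ha$. If this history has probability zero, take any point of $P_a$. The conditional distribution is an average of exit distributions of the gadget, so it lies in the convex set $P_a$.

In both directions, the erased path of $G$ and the path of $B$ have the same one-step conditional probabilities, and hence the same law. If $\tau$ is stationary, the exit distribution depends only on $a$. ∎

### B. Adding certificates

In this subsection $G$ is any stochastic game with a Rabin condition. For a policy $\pi$ of player 1, put
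$$v_\pi(x)=\inf_\tau\Pr\nolimits_G^{\pi,\tau}(x).$$

**Definition 1.** A *certificate from $x$* is a function $Z$ from the finite paths starting at $x$ to $[0,\infty)$ with two properties.

**(C1)** For each path $h$, the inequality
$$\sum_t\Delta(a,t)\,Z(h\,a\,t)\le Z(h)$$
holds for every available action $a$ if player 1 owns $\mathrm{last}(h)$, and for at least one if player 2 owns it.

**(C2)** Every accepted path from $x$ has infinitely many prefixes $h$ with $Z(h)\ge1$.

**Lemma 3.** *Let $Z$ be a certificate from $x$. Then player 2 has a policy $\tau$ with $\Pr_G^{\sigma,\tau}(x)\le Z(x)$ for all $\sigma$. Moreover, $Z(h)\ge v_\pi(\mathrm{last}(h))$ for all $h$ and $\pi$.*

*Proof.* Let $\tau$ always choose an action as in (C1). Against any $\sigma$, the values of $Z$ along the path form a non-negative supermartingale. Stop it the first time it is at least 1. The stopped process has expectation at most $Z(x)$ at every time, so the probability of ever stopping is at most $Z(x)$. By (C2), it stops on every accepted path.

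Prepending $h$ to a path does not affect acceptance. So $Z$, restricted to the continuations of $h$, is a certificate from $\mathrm{last}(h)$. Applying the first claim to it gives the second. ∎

**Lemma 4.** *Player 1 has a positional policy $\pi$ such that, for every state $x$ and every $\varepsilon>0$, there is a certificate from $x$ with $Z(x)\le v_\pi(x)+\varepsilon$. Consequently,*
$$v_\pi(x)=\sup_\sigma\inf_\tau\Pr\nolimits_G^{\sigma,\tau}(x)=\inf_\tau\sup_\sigma\Pr\nolimits_G^{\sigma,\tau}(x).$$

*Proof.* The consequence follows from Lemma 3, since $v_\pi\le\sup\inf\le\inf\sup$ always holds. We construct $\pi$ and the certificates by induction on the number of actions of player 1.

*Player 1 has no choice.* Let $\pi$ be its only policy. Choose $\tau$ with $\Pr_G^{\pi,\tau}(x)\le v_\pi(x)+\varepsilon/2$, and let $\mu$ be the resulting measure on paths from $x$. By outer regularity, the accepted paths are contained in a union $O$ of cylinders with $\mu(O)\le v_\pi(x)+\varepsilon$. Identifying $h$ with its cylinder, set
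$$Z(h)=\begin{cases}\mu(O\mid h)&\text{if }\mu(h)>0,\\ 1&\text{otherwise.}\end{cases}$$

If $\mu(h)>0$, then $Z(h)$ is a weighted average, over the available actions, of the sums in (C1). So the inequality holds for at least one action, and at states of player 1 there is only one. If $\mu(h)=0$, both sides equal 1. Finally, an accepted path lies in a cylinder contained in $O$, so $Z=1$ on all its sufficiently long prefixes. This gives (C2).

*Player 1 has a choice at some state $s$.* Split $\mathrm{Av}(s)$ into non-empty sets $A_1$ and $A_2$. Let $G_i$ be the game that keeps only $A_i$ at $s$. Induction gives a positional policy $\pi_i$ for $G_i$. Its guarantee $v_i=v_{\pi_i}$ is the same in $G_i$ and in $G$. Number the two sets so that
$$v_1(s)\ge v_2(s).$$
We show that $\pi_1$ works for $G$. Given $x$ and $\varepsilon$, take certificates $Z_1$ from $x$ in $G_1$ and $Z_2$ from $s$ in $G_2$ with
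$$Z_1(x)\le v_1(x)+\varepsilon/2,\qquad Z_2(s)\le v_2(s)+\varepsilon/2 .$$

Colour the steps of a path $h$ from $x$ in $G$. A step has colour $i$ if the latest action played at $s$, up to and including this step, lies in $A_i$. It has colour 1 if no action has been played at $s$ yet.

The colour can change only at $s$. Hence the steps of colour 1 form a path $h_1$ from $x$ in $G_1$, and those of colour 2 form a path $h_2$ from $s$ in $G_2$. If the next step has colour $i$, then $h_i$ ends in $\mathrm{last}(h)$ and the other path ends in $s$. Define
$$Z(h)=Z_1(h_1)+Z_2(h_2)-v_2(s).$$
Then $Z(x)\le v_1(x)+\varepsilon$.

By Lemma 3 in $G_j$, a path $h_j$ ending in $s$ satisfies $Z_j(h_j)\ge v_j(s)\ge v_2(s)$. Therefore
$$Z(h)\ge Z_i(h_i)\quad\text{whenever }h\text{ can be continued by a step of colour }i. \tag{1}$$
In particular, $Z\ge0$.

For (C1), note that a step of colour $i$ changes only the term $Z_i$. If $\mathrm{last}(h)\ne s$, the next colour $i$ is determined by $h$, and $G$ and $G_i$ offer the same actions to the same player. So $Z$ inherits (C1) from $Z_i$. If $\mathrm{last}(h)=s$, each available action lies in some $A_i$, and its inequality is inherited from that $Z_i$.

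For (C2), let $\rho$ be accepted by the pair $(F,I)$. For some $i$, infinitely many steps of colour $i$ start in $I$. The steps of that colour form an infinite path $\rho_i$ of $G_i$, which is accepted by the same pair. So $Z_i\ge1$ on infinitely many prefixes of $\rho_i$. Each of them equals $h_i$ for a prefix $h$ of $\rho$ whose next step has colour $i$. By (1), $Z(h)\ge1$ for all these $h$. ∎

### C. Solving BMDP

**Theorem 1.** *Let $B$ be a BMDP with real bounds and a Rabin condition. Let $G=G(B)$ for any choice of gadgets, for instance the corner gadgets of [1]. Then:*

*(i) The upper values satisfy*
$$\overline P_{\rm adv}=\overline P_{\rm unc}=\sup_\sigma\sup_\tau\Pr\nolimits_G^{\sigma,\tau}.$$
*They are attained by a positional policy together with a consistent MDP.*

*(ii) The adversarial lower value satisfies*
$$\underline P_{\rm adv}=\sup_\sigma\inf_\tau\Pr\nolimits_G^{\sigma,\tau}=\max_{\pi\text{ stationary}}\ \min_{M\in B}\Pr\nolimits_M^\pi .$$
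*The maximum is attained by a positional policy, which guarantees this value against every environment.*

*Proof.* (i) Let $u=\sup_\sigma\sup_\tau\Pr_G^{\sigma,\tau}$. Regard $G$ as an MDP. By Fact 1, a positional pair $(\pi,\tau)$ attains $u$. Lemma 2 gives
$$u=\Pr\nolimits^\pi_{M_\tau}\le\overline P_{\rm unc}\le\overline P_{\rm adv}\le u .$$

(ii) Let $w=\sup_\sigma\inf_\tau\Pr_G^{\sigma,\tau}$. By Lemma 2, every policy $\pi$ of $B$ satisfies
$$\inf_\eta\Pr\nolimits_B^{\pi,\eta}=\inf_\tau\Pr\nolimits_G^{\pi,\tau}\le w. \tag{2}$$
By Lemma 4, equality holds for some positional $\pi$. Hence $\underline P_{\rm adv}=w$.

If $\pi$ is stationary, fixing it in $G$ leaves a finite MDP. By Fact 1, a stationary $\tau$ then attains the second infimum in (2), so $M_\tau$ attains the first. Thus $\min_{M\in B}\Pr_M^\pi=\inf_\eta\Pr_B^{\pi,\eta}$ for every stationary $\pi$, which proves the remaining claims. ∎

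**Corollary 1.** *Suppose that the complement of the acceptance condition is also a Rabin condition on $S$, as it is for parity conditions. Then $\underline P_{\rm unc}=\underline P_{\rm adv}$, with no restriction on the controller.*

*Proof.* Every infinite path of $G$ visits $S$ infinitely often, so the two conditions are also complementary in $G$. Apply Lemma 4 to the complement, with the players exchanged. It gives a positional $\tau$ with $\sup_\sigma\Pr_G^{\sigma,\tau}=w$. By Lemma 2, $\Pr^\pi_{M_\tau}\le w$ for every $\pi$. Hence $\underline P_{\rm unc}\le w=\underline P_{\rm adv}$. The reverse inequality holds because every consistent MDP is an environment. ∎

### D. Computing the bounds

For rational bounds, build $G(B)$ from the gadgets of Lemma 1 and proceed as follows.

1. *Upper bound.* Regard $G(B)$ as an MDP and maximize the probability of acceptance.
2. *Lower bound.* For each positional $\pi$, fix $\pi$ in $G(B)$ and minimize the probability of acceptance. Keep the $\pi$ with the largest minimum.

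Each optimization uses Fact 1. In both cases we obtain a pair $(\pi,\tau)$, and we return its value together with $\pi$ and $M_\tau$.

**Theorem 2.** *Let $B$ have rational bounds, and let $N$ be the length of its binary encoding.*

*(i) The first procedure computes $\overline P_{\rm adv}=\overline P_{\rm unc}$, an optimal positional policy and a best-case MDP in time $N^{O(1)}$.*

*(ii) The second computes $\underline P_{\rm adv}$, an optimal positional policy and a worst-case MDP for that policy in time $N^{O(1)}\prod_{s\in S}|\mathrm{Av}(s)|$.*

*Proof.* Correctness follows from the proof of Theorem 1. In Lemma 1, take $D$ to be the product of the denominators of the bounds. Then $\log D=O(N)$, so $G(B)$ is built in polynomial time. Each use of Fact 1 takes polynomial time. So does computing $M_\tau$, which amounts to solving a linear system for each gadget. Finally, there are $\prod_s|\mathrm{Av}(s)|$ positional policies. ∎

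Part (i) recovers the bound of [1, Theorem 3]. Part (ii) improves the doubly exponential bound stated in [1, Theorem 2].

## V. Case Study

We show that Corollary 1 fails for general Rabin conditions, already with two pairs. The example combines the familiar copying game, in which the opponent of the Rabin player needs memory, with the kind of learning known from multiple-environment MDPs [19].

The states are $s,x,y,e,x',y'$, and $s$ is initial. Each round has four steps:

1. At $s$, the controller chooses whether to move to $x$ or to $y$.
2. Both states lead surely to $e$.
3. The only action of $e$ leads to $x'$ or $y'$, each with the interval $[0,1]$.
4. Both states lead surely back to $s$.

The Rabin pairs $(F,I)$ are $(\{x\},\{x'\})$ and $(\{y\},\{y'\})$. So a path is accepted if some primed state occurs infinitely often and its unprimed partner does not.

An adversarial environment can answer $x$ with $x'$ and $y$ with $y'$. Then neither pair accepts. Hence $\underline P_{\rm adv}=0$, and by Theorem 1 the competitive value of the game is 0 as well.

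Now suppose the probabilities are fixed once. Let the controller choose $x$ in the first round. If it then sees $x'$, it chooses $y$ forever. If it sees $y'$, it chooses $x$ forever. In any consistent MDP, the primed state it saw has a fixed positive probability in every round, and so almost surely occurs infinitely often. Its unprimed partner occurs at most once. Hence $\underline P_{\rm unc}=1$.

The displayed definition of the lower bound in [1] is $\underline P_{\rm unc}$, with arbitrary policies. For that quantity, the example refutes the equality in [1, Theorem 1(ii)] for the game constructed there. It also refutes the equivalence of the two interpretations in [1, Corollary 1]. The proof of that corollary applies positional optimality to both players, whereas it holds in general only for the player with the Rabin objective. This differs from the caveat on automaton products in the appendix of [1], since our acceptance condition is already part of the BMDP.

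## VI. Conclusion

The reduction from BMDPs to stochastic games needs no prior theory of such games. Adding two certificates yields positional optimal controllers, and for rational bounds the coin gadget leaves only ordinary MDPs of polynomial size to solve. The game gives both upper values and the adversarial lower value. It also gives the uncertain lower value for stationary controllers or parity conditions. For general Rabin conditions and controllers with memory, the uncertain lower value is a different quantity, and we do not give an algorithm for it.

## Appendix – The one-player case

We recall the standard proof of Fact 1. An *end component* is a non-empty set of states with a non-empty set of actions at each of them, such that these actions never leave the set and make it strongly connected. We use three textbook results [20, Section 10.6].

- **(T1)** Under any policy, the states and actions that occur infinitely often almost surely form an end component.
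- **(T2)** The maximal end components within a given set of states are pairwise disjoint and can be computed in polynomial time.
- **(T3)** Some positional policy maximizes the probability of reaching a given set of states. For rational transition probabilities, such a policy and its value can be computed in polynomial time.

Let the goal be either acceptance or rejection. Call an end component *good* if visiting exactly its states infinitely often meets the goal. We build a list of good components that covers the states of all good components. Each listed component comes with a stationary policy that stays inside it and meets the goal almost surely.

*Acceptance.* For each pair $(F,I)$, list the maximal end components within $S\setminus F$ that meet $I$. At a state outside $I$, choose an action of the component that can decrease the distance to $I$ within the component. At a state of $I$, choose any action of the component. This policy is positional and visits $I$ infinitely often almost surely.

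*Rejection.* Start with the maximal end components. While some listed component, with state set $T$, is accepted by a pair $(F,I)$, replace it by the maximal end components within $T\setminus I$. A good component within $T$ avoids $F$, so it must also avoid $I$, and is therefore not lost. Each replacement removes a state, so there are at most $|S|$ replacements. In each remaining component, choose uniformly among its actions. This visits all its states infinitely often almost surely.

In either case, let $W$ be the union of the listed components. At a state of $W$, follow the policy of the first listed component that contains it. The index of this component never increases along a path, so it is eventually constant. Hence the goal is met almost surely once $W$ is reached.

Outside $W$, use (T3) to maximize the probability of reaching $W$. By (T1), under any policy almost every path that meets the goal reaches $W$, so the combined policy is optimal. It is positional for acceptance and stationary for rejection. For rational transition probabilities, every step takes polynomial time. ∎
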